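# Integer multiples of the Moore–Penrose inverse and admissible estimation of an inverse scatter matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the inverse scatter matrix of an elliptically symmetric distribution under quadratic loss, when the $p\times p$ sample scatter matrix $S$ has rank $n$ with $3\le n\le p-4$. Known improved estimators add a correction of order $1/\operatorname{tr}S$ to $aS^+$, where $S^+$ is the Moore–Penrose inverse and $a$ ranges over an interval. Under a moment condition on the generator, we show that every such estimator with $a>0$ is inadmissible unless $a\in\{\tau,2\tau,\dots,(p-n-3)\tau\}$. Here $\tau$ is an explicit constant, equal to 1 in the normal case. The correction may be nonlinear and need not be invariant. For each listed value, an explicit Efron–Morris type estimator is admissible among the estimators that depend only on $S$ and whose range lies in that of $S$. In the normal case the obstruction is local: it applies to any estimator that behaves like $aS^+$ near one matrix of rank $n-2$, and this rank cannot be raised to $n-1$.

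*AMS subject classifications:* 62C15, 62H12.

*Keywords:* Admissibility; Efron–Morris estimator; Elliptically symmetric distributions; Inverse scatter matrix; Moore–Penrose inverse.

## 1. Introduction

Multiples of the inverse sample covariance matrix are poor estimators of a precision matrix. For normal data and an invertible sample matrix, better estimators were given by Efron and Morris [9], Haff [12], Dey [8] and Tsukuma and Konno [17]. Kubokawa and Srivastava [14] treated the singular case through the Moore–Penrose inverse, and Chételat and Wells [7] treated a singular population matrix. Fourdrinier, Mezoued and Wells [10] covered elliptically symmetric distributions, with a single calculus for singular and nonsingular sample matrices.

These results exhibit improvements, but they do not say where the process of improvement can stop. Recent optimality results for shrinkage of pseudo-inverses, such as those of Bodnar and Parolya [3] and Bodnar, Derumigny and Parolya [2], are asymptotic. In this article we determine, for fixed dimensions, which multiples of the Moore–Penrose inverse can be the leading term of an admissible estimator.

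We use the model of [10]. The $p\times1$ vector $X$ and the $p\times n$ matrix $U$ have joint density

$$(x,u)\mapsto|\Sigma|^{-(n+1)/2}f\big((x-\theta)^\top\Sigma^{-1}(x-\theta)+\operatorname{tr}(\Sigma^{-1}uu^\top)\big),\tag{1.1}$$

with $f$ known and $\theta,\Sigma$ unknown. Put $\Omega=\Sigma^{-1}$, $S=UU^\top$ and $T=\operatorname{tr}(\Omega S)$. Then $U$ has density $|\Omega|^{n/2}g(\operatorname{tr}\Omega S)$, where $g(r)=\int_{\mathbb R^p}f(r+|x|^2)\,dx$, and $T$ has density proportional to $r^{np/2-1}g(r)$. Unless stated otherwise, we assume

$$n\ge3,\qquad m:=p-n\ge4,\qquad E\big[(1+T^{-2})(1+\log^2T)\big]<\infty.\tag{1.2}$$

The generator enters our results only through

$$\tau=\frac{E[T^{-1}]}{(np-4)\,E[T^{-2}]}.\tag{1.3}$$

In the normal model, $f(r)\propto e^{-r/2}$ and $\tau=1$.

The risk of an estimator $\hat\Omega$ is

$$R(\hat\Omega)=E\|\hat\Omega-\Omega\|^2,\tag{1.4}$$

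with $\|\cdot\|$ the Frobenius norm. For symmetric estimators this is the risk under the loss $\operatorname{tr}(\hat\Omega-\Omega)^2$ of [10]. Adding a symmetric correction to any estimator changes the two losses by the same amount.

The estimators of [10] have the form $aS^++SG(X,S)$. We write $\mathcal C$ for the class of those in which $G$ does not depend on $X$, as in all the examples of that paper. Thus $\mathcal C$ consists of the functions of $S$ whose range lies in the range of $S$. It contains the Efron–Morris type estimators

$$aS^++\frac{\beta(t)}{t}\,SS^+Q_0,\qquad t=\operatorname{tr}S,\tag{1.5}$$

where $Q_0$ is a fixed orthogonal projector. In [10, Theorem 3.2] the function $\beta$ is bounded and $a$ ranges over an interval.

Corollary 2.1 and Theorem 3.1 below combine into the following statement.

> Let $a>0$. There is an estimator $aS^++\Psi(S)$ with $\sup_S t\,\|\Psi(S)\|<\infty$ that is admissible in $\mathcal C$ if and only if $a/\tau\in\{1,2,\dots,p-n-3\}$.

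This also marks a limit of the unified treatment. The risk formula of [10, Proposition A.1] is symmetric in $n$ and $p$, yet for an invertible normal sample matrix every real $a$ in $(p-1,n-p-3)$ is the leading coefficient of an admissible estimator (Remark 2.1).

The nearest phenomenon we know is the theorem of Gindikin [11] that a $k\times k$ Wishart distribution with $\nu$ degrees of freedom exists only for $\nu\in\{0,\dots,k-1\}\cup(k-1,\infty)$; see also Scott and Sokal [15]. Like the proof of that theorem by Shanbhag [16], our argument uses the sign of a determinantal moment. The obstruction is different, however. The $2\times2$ Wishart distributions that we meet all exist. What fails, for every noninteger $\nu$, is their representation as mixtures of laws of Gram matrices of two normal vectors.

Section 2 proves the necessary condition and shows that its rank hypothesis is sharp. Section 3 constructs the admissible estimators and classifies (1.5) for constant $\beta$. Section 4 computes $\tau$ in examples, and Section 5 discusses the scope of the results. Technical proofs are collected in the Appendix.

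We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $P=SS^+$ and $y=\operatorname{tr}S^+$. The spectral decomposition is $S=H_1LH_1^\top$, with $H_1=(h_1,\dots,h_n)$, $L=\operatorname{diag}(l_1,\dots,l_n)$ and $l_1>\dots>l_n>0$. In these coordinates (Uhlig [18]),

$$du\ \propto\ |L|^{(m-1)/2}\prod_{i<j}(l_i-l_j)\,dL\,dH_1,\tag{1.6}$$

where $dH_1$ is the invariant measure on orthonormal frames. Expectation in the normal model is denoted by $E^0$. The letter $C$ denotes finite constants that may change from line to line.

## 2. A necessary condition for admissibility

The variable $T$ is independent of $S/T$, and the law of $S/T$ does not depend on $f$. Hence, if $\psi(S)$ is homogeneous of degree $-j$ with $j\in\{1,2\}$, and is nonnegative or integrable,

$$E[\psi(S)]=c_j\,E^0[\psi(S)],\qquad c_j=\frac{E[T^{-j}]}{E^0[T^{-j}]},\qquad c_1=\tau c_2.\tag{2.1}$$

Moreover $U^\top U\succeq\|\Omega\|^{-1}U^\top\Omega U$. In the normal model $U^\top\Omega U$ is Wishart $W_n(p,I)$, and its inverse has finite second moments because $m\ge4$. With (2.1) this gives

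$$E[y^2]\le C\|\Omega\|^2.\tag{2.2}$$

The integers enter through the following lemma. Its proof uses the constraint on the first two moments of an integer-valued variable that is known for point processes as Yamada's condition [19].

**Lemma 2.1.** *For an integer $j$ and a $2\times2$ matrix $B$, let $q_j(B)=|B|-j\operatorname{tr}B+j(j+1)$.*

*(i) If $Y$ is an $N\times2$ matrix with independent $N(0,\Lambda)$ columns and $\Lambda\preceq I_N$, then $E[q_j(Y^\top Y)]\ge0$.*

*(ii) If $B\sim W_2(\nu,I_2)$ with real $\nu>1$, then $E[q_j(B)]=(\nu-j)(\nu-j-1)$.*

**Proof.** Let $\sigma_i\in[0,1]$ be the eigenvalues of $\Lambda$, and let $Z$ be a sum of independent Bernoulli variables with these means. Then $E[\operatorname{tr}Y^\top Y]=2E[Z]$. By the Cauchy–Binet formula,

$$E|Y^\top Y|=2\sum_{i<i'}\sigma_i\sigma_{i'}=E[Z(Z-1)].$$

Therefore $E[q_j(Y^\top Y)]=E[(Z-j)(Z-j-1)]$, which is nonnegative because $Z$ is an integer. Part (ii) follows from $E|B|=\nu(\nu-1)$ and $E[\operatorname{tr}B]=2\nu$. □

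We turn this separation into a differential inequality. Let $\mathcal P$ be the cone of positive definite matrices in the three-dimensional Euclidean space of symmetric $2\times2$ matrices. For $\alpha>0$ and a vector field $V$ on $\mathcal P$, put

$$\gamma=\frac{m-1-\alpha}{2},\qquad\chi_V(B)=\operatorname{div}V(B)+\gamma\langle B^{-1},V(B)\rangle,\qquad\zeta(B)=(1-\operatorname{tr}B)_+^2.\tag{2.3}$$

The next lemma is proved in Appendix A.1.

**Lemma 2.2.** *Let $\alpha>0$ and $\alpha\notin\{1,\dots,m-3\}$. There are a constant $\delta=\delta(\alpha,m)>0$ and a continuously differentiable field $V$ on $\mathcal P$ with the following properties.*

*(i) $V(\Gamma B\Gamma^\top)=\Gamma V(B)\Gamma^\top$ for every orthogonal $\Gamma$.*

*(ii) $\|V(B)\|\le\zeta(B)\operatorname{tr}B^{-1}$, and the first derivatives of $V$ are bounded by $C(\operatorname{tr}B^{-1})^2$.*

*(iii) Let $B=Y^\top Y$, where $Y$ is $(m+2)\times2$ with independent $N(0,\Lambda)$ columns. For every positive definite $\Lambda$,*

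$$E[\chi_V(B)]\ge\delta\,E\big[\zeta(B)(\operatorname{tr}B^{-1})^2\big].$$

Applying $V$ to the two smallest nonzero eigenvalues of $S$ gives a direction of improvement.

**Proposition 2.1.** *Let $\alpha$ and $\delta$ be as in Lemma 2.2. Let $\mathcal N$ be an open set of symmetric $p\times p$ matrices that contains a positive semidefinite matrix of rank $n-2$. There are a symmetric $W\in\mathcal C$ and a statistic $w(S)\ge0$, both vanishing for $S\notin\mathcal N$, such that*

$$\|W\|^2\le2w,\qquad\|W\|\le l_nw,\tag{2.4}$$

*and, for every $\Sigma$, $0<E^0[w]<\infty$ and*

$$E^0\langle\Omega-\alpha S^+,W\rangle\ge2\delta\,E^0[w].\tag{2.5}$$

*If $\mathcal N$ is a cone, $W$ and $w$ can be taken homogeneous of degrees $-1$ and $-2$.*

**Proof.** Let $S_1=\sum_{i\le n-2}l_ih_ih_i^\top$. With an independent, uniformly distributed $2\times2$ orthogonal matrix $\Gamma$, put

$$O=(h_{n-1},h_n)\Gamma^\top,\qquad B=\Gamma\operatorname{diag}(l_{n-1},l_n)\Gamma^\top,$$

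so that $S=S_1+OBO^\top$. Given $S_1$, the frame $O$ lies in $\ker S_1$, which has dimension $m+2$. By (1.6), the conditional density of $(O,B)$ in the normal model is proportional to

$$e^{-\operatorname{tr}(O^\top\Omega OB)/2}\,|B|^{(m-1)/2}\,J(B),\qquad J(B)=\prod_{i\le n-2}|I_2-B/l_i|,\tag{2.6}$$

on $0\prec B\prec l_{n-2}I_2$.

Choose $S_0\in\mathcal N$ positive semidefinite of rank $n-2$, and $\eta>0$ such that $\mathcal N$ contains the ball of radius $2\eta$ about $S_0$. Let $\mathcal K$ be the open ball of radius $\eta$ about $S_0$. If $\mathcal N$ is a cone, let $\mathcal K$ instead be the union of the positive multiples of that ball. Put $\rho=\rho_0l_{n-2}$, where $0<\rho_0\le1/(2n)$ and $\rho_0(\|S_0\|+\eta)<\eta$. With $V_\rho(B)=\rho^{-1}V(B/\rho)$, define

$$W=\frac{\mathbb 1_{\mathcal K}(S_1)}{J(B)}\,OV_\rho(B)O^\top,\qquad w=\frac{\mathbb 1_{\mathcal K}(S_1)}{J(B)}\,\zeta(B/\rho)(\operatorname{tr}B^{-1})^2.$$

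By Lemma 2.2(i) these are functions of $S$, and they have the stated homogeneity when $\mathcal N$ is a cone. They vanish unless $S_1\in\mathcal K$ and $\operatorname{tr}B<\rho$. On that event $S\in\mathcal N$ and $1\ge J(B)\ge(1-\rho_0)^{n-2}\ge1/2$. Thus (2.4) follows from Lemma 2.2(ii) and $l_n\operatorname{tr}B^{-1}\ge1$. The event has positive probability, and $w\le2y^2$, so $0<E^0[w]<\infty$.

Fix $S_1\in\mathcal K$. The factor $1/J$ cancels the last factor of (2.6). Without that factor and the upper bound on $B$, (2.6) is the density of the polar coordinates of a matrix $Y=OB^{1/2}$ with two independent, identically distributed, centred normal columns in $\ker S_1$. Let $\tilde E$ denote expectation under this law.

By Lemma 2.2(ii) and $m\ge4$, the field $|B|^{(m-1)/2}V_\rho(B)$ tends to zero at the boundary of the convex set $\{B\in\mathcal P:\operatorname{tr}B<\rho\}$, and its derivatives are integrable. Integration by parts in $B$ therefore gives

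$$\tilde E\langle O^\top\Omega O-\alpha B^{-1},V_\rho\rangle=\tilde E\big[2\operatorname{div}V_\rho+(m-1-\alpha)\langle B^{-1},V_\rho\rangle\big]=2\rho^{-2}\tilde E[\chi_V(B/\rho)].$$

By Lemma 2.2(iii), applied to $Y/\sqrt\rho$, this is at least $2\delta\,\tilde E[\zeta(B/\rho)(\operatorname{tr}B^{-1})^2]$. Up to a common positive factor, these are the two sides of (2.5) conditionally on $S_1$. Taking expectations completes the proof. □

The main result of this section allows any estimator, including one that depends on $X$ or is nonzero on the null space of $S$.

**Theorem 2.1.** *Assume (1.2). Let $a>0$ with $a/\tau\notin\{1,\dots,p-n-3\}$, and let $\delta=\delta(a/\tau,m)$. Let $\mathcal N$ be as in Proposition 2.1, and suppose that the model is normal or that $\mathcal N$ is a cone. If an estimator $\hat\Omega(X,U)$ satisfies*

$$l_n\,\|P\hat\Omega P-aS^+\|\le\tau\delta\qquad\text{whenever }S\in\mathcal N,\tag{2.7}$$

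*then it is inadmissible. If it belongs to $\mathcal C$, it is inadmissible in $\mathcal C$.*

**Proof.** Take $W$ and $w$ from Proposition 2.1 with $\alpha=a/\tau$. By (2.5), together with (2.1) when the model is not normal,

$$E\langle\Omega-aS^+,W\rangle\ge2\tau\delta\,E[w],\qquad0<E[w]<\infty.$$

Since $W=PWP$, conditions (2.4) and (2.7) give $|\langle\hat\Omega-aS^+,W\rangle|\le\tau\delta w$. Hence, for $s=\tau\delta/2$ and all $\theta,\Sigma$,

$$R(\hat\Omega+sW)\le R(\hat\Omega)+(2s^2-2s\tau\delta)E[w]=R(\hat\Omega)-\tfrac12\tau^2\delta^2E[w].$$

The improvement is strict wherever $R(\hat\Omega)$ is finite. If that risk is infinite everywhere, the zero estimator dominates $\hat\Omega$. □

**Corollary 2.1.** *Assume (1.2), and let $a>0$ with $a/\tau\notin\{1,\dots,p-n-3\}$. The conclusion of Theorem 2.1 holds in each of the following cases.*

*(i) $\hat\Omega=aS^++\Psi$ with $t\|\Psi\|$ bounded. This includes (1.5) for every bounded $\beta$ and every $Q_0$.*

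*(ii) $\hat\Omega=H_1\operatorname{diag}(\delta_i(L)/l_i)H_1^\top$, where the $\delta_i$ are bounded, and $\delta_{n-1}(L)$ and $\delta_n(L)$ tend to $a$ uniformly as $l_{n-1}/l_{n-2}\to0$.*

*(iii) The model is normal and $l_n\|\hat\Omega(S)-aS^+\|\to0$ as $S\to S_0$, for one positive semidefinite $S_0$ of rank $n-2$.*

**Proof.** For (i) and (ii), let $\mathcal N$ be the cone of symmetric matrices whose $(n-1)$th largest eigenvalue is less than $\eta$ times the $(n-2)$th. Then (2.7) holds for small $\eta$. For (iii), let $\mathcal N$ be a small ball about $S_0$. □

Two eigenvalues approach zero in (iii). With only one, the integrality condition disappears.

**Proposition 2.2.** *Consider the normal model, and let $a$ be any real number in $(0,m-3)$. There is an estimator $\hat\Omega$, admissible in $\mathcal C$, such that $l_n\|\hat\Omega-aS^+\|\to0$ as $S\to S_0$ for every positive semidefinite $S_0$ of rank $n-1$.*

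**Proof.** Let $k=m+1$ and $\Omega=I_p+YY^\top$, where $Y$ is $p\times k$. Give $(\varepsilon,Y)$, with $0<\varepsilon<1$, the prior

$$d\Pi=|\Omega|^{-n/2}\,\varepsilon^{mk/2+(k-a)/2-1}\,e^{-\varepsilon\|Y\|^2/2}\,d\varepsilon\,dY.$$

Given $(\varepsilon,U)$, the columns of $Y$ are independent $N(0,(S+\varepsilon I_p)^{-1})$ vectors. The conditional mean of $\|\Omega\|^2$ is therefore at most $C\varepsilon^{-2}$. The joint density of $(\varepsilon,U)$ is proportional to

$$e^{-t/2}\,\varepsilon^{(k-a)/2-1}\prod_{i=1}^n(l_i+\varepsilon)^{-k/2}.\tag{2.8}$$

Use (1.6), the bound $\prod_{i<j}(l_i-l_j)\le Ce^{t/4}$, and $l^{(m-1)/2}(l+\varepsilon)^{-k/2}\le(l+\varepsilon)^{-1}$. They give

$$\int\|\Omega\|^2d\Pi\le C\int_0^1\varepsilon^{(m-5-a)/2}\log^n(e/\varepsilon)\,d\varepsilon<\infty.$$

As $\|\Omega\|\ge1$, the prior is finite, and it has finite Bayes risk. Its Bayes rule in $\mathcal C$ is

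$$\hat\Omega=E[P\Omega\mid S]=P+kP\,E[(S+\varepsilon I_p)^{-1}\mid S].$$

This rule is unique almost everywhere, so it is admissible in $\mathcal C$.

As $S\to S_0$, the eigenvalues of $\hat\Omega-aS^+$ along $h_1,\dots,h_{n-1}$ stay bounded. By (2.8) and dominated convergence, the posterior law of $z=\varepsilon/l_n$ converges to the law with density proportional to $z^{(k-a)/2-1}(1+z)^{-k/2}$. Under that law $(1+z)^{-1}$ has mean $a/k$. Hence $l_nh_n^\top\hat\Omega h_n\to a$. □

**Remark 2.1.** Consider instead a normal model with invertible $S$, and any real $a$ with $p-1<a<n-p-3$. Put $\Omega=I_p+A$, and give the positive definite matrix $A$ the density proportional to $|A|^{(a-p-1)/2}|I_p+A|^{-n/2}$. This matrix beta prior is proper and has finite second moments. The usual conjugate calculation gives $A\mid S\sim W_p(a,S^{-1})$. Thus $aS^{-1}+I_p$ is a unique Bayes rule and is admissible among functions of $S$, whether or not $a$ is an integer.

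## 3. Admissible Efron–Morris type estimators

We now show that every value left open by Theorem 2.1 occurs. For $\alpha\in\{0,1,\dots,m-3\}$, define

$$\hat\Omega_\alpha=\tau\Big(\alpha S^++\frac{\beta_\alpha}{t}\,SS^+\Big),\qquad\beta_\alpha=n(p-\alpha)-4.\tag{3.1}$$

We approximate $\hat\Omega_\alpha$ by Bayes rules for priors under which $\Omega$ is a multiple of the identity plus a very large matrix of rank $\alpha$. The integer $\alpha$ therefore counts directions of almost zero variance.

The proof follows the method of Blyth [1], with a Cauchy–Schwarz step in the manner of Brown and Hwang [6]. At the endpoint $\alpha=m-3$ the formal Bayes risk diverges in two logarithmic coordinates. We therefore use a slowly varying cutoff, as in the two-dimensional arguments of James and Stein [13] and Brown [5].

**Theorem 3.1.** *Under (1.2), $\hat\Omega_\alpha$ is admissible in $\mathcal C$ for every $\alpha\in\{0,1,\dots,p-n-3\}$.*

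**Proof.** Write $\beta=\beta_\alpha$. When $\alpha=0$, all terms below that involve $Y$, $A$, $A_0$, $\xi$ or $\log_+$ are to be omitted.

*The priors.* For $K\ge1$ and $r\ge1$, let $\psi_K(r)=(1-K^{-1}\log r)_+$. For $\lambda>0$, define a measure $\mu_{K,\lambda}$ on $(0,\infty)$ by

$$\mu_{K,\lambda}\big((0,s]\big)=\psi_K\big(1+|\log\lambda|+\log_+(1/s)\big)^2.$$

Let $\Omega=\lambda I_p+YY^\top$, where $Y$ is $p\times\alpha$, and take

$$d\Pi_K=|\Omega|^{-n/2}\lambda^{\beta/2-1}\varepsilon^{m\alpha/2}e^{-\varepsilon\|Y\|^2/2}\,dY\,\mu_{K,\lambda}(d\varepsilon)\,d\lambda.$$

Both $\lambda$ and $\varepsilon$ are confined to compact subsets of $(0,\infty)$. Hence $\Pi_K$ is finite and $\int\|\Omega\|^2d\Pi_K<\infty$. By (2.2), $\hat\Omega_\alpha$ has finite Bayes risk.

Let $\pi_K$ be the marginal density of $U$. The Bayes rule in $\mathcal C$ is $\tilde\Omega_K=E[P\Omega\mid U]$. The Bayes risk of any $\hat\Omega\in\mathcal C$ exceeds the minimum by $\int\|\hat\Omega-\tilde\Omega_K\|^2\pi_K\,du$.

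*The Bayes rules.* Let $A=H_1^\top Y$. After the factor $|\Omega|^{n/2}$ is cancelled, the likelihood is $g(\lambda t+\operatorname{tr}A^\top LA)$. So $(I_p-P)Y$ is centred normal given $(\lambda,\varepsilon,A,U)$. Integrating it out removes $\varepsilon^{m\alpha/2}$ and replaces $P\Omega$ by $H_1MH_1^\top$, where $M=\lambda I_n+AA^\top$.

For an independent $\xi\sim\chi^2_2$ we have $e^{-\varepsilon\|A\|^2/2}=\Pr(\xi\ge\varepsilon\|A\|^2)$. Therefore

$$\int e^{-\varepsilon\|A\|^2/2}\mu_{K,\lambda}(d\varepsilon)=E_\xi[\psi_K(r)^2],\qquad r=1+|\log\lambda|+\log_+(\|A\|^2/\xi).$$

Substitute $\lambda=\lambda_0/t$ and $A=L^{-1/2}A_0$. Let $\mathbf E$ denote expectation over $\xi$ and over $(\lambda_0,A_0)$ with density proportional to $\lambda_0^{\beta/2-1}g(\lambda_0+\|A_0\|^2)$. This law does not depend on $U$. We obtain

$$\pi_K=\pi\,\mathbf E[\psi_K(r)^2],\qquad\tilde\Omega_K=H_1\frac{\mathbf E[M\psi_K(r)^2]}{\mathbf E[\psi_K(r)^2]}H_1^\top,\qquad\pi=C\,t^{-\beta/2}|L|^{-\alpha/2},\tag{3.2}$$

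the second formula holding where $\pi_K>0$.

Since $\beta+n\alpha=np-4$, the variable $\varrho=\lambda_0+\|A_0\|^2$ has density proportional to $\varrho^{np/2-3}g(\varrho)$. This is integrable by (1.2), and $\mathbf E[\varrho]=(np-4)\tau$. Furthermore $\varrho$ is independent of $(\lambda_0/\varrho,A_0/\sqrt\varrho)$. That pair has the same law as in the normal model, where $\lambda_0\sim\chi^2_\beta$ and $A_0$ is standard normal. Thus $\mathbf E[\lambda_0]=\tau\beta$ and $\mathbf E[A_0A_0^\top]=\tau\alpha I_n$, so that

$$H_1\mathbf E[M]H_1^\top=\hat\Omega_\alpha.\tag{3.3}$$

Since $n/t\le y$, we also have $\|M\|\le\operatorname{tr}M\le y\varrho$.

*The excess Bayes risk.* Put $\psi=\psi_K(r)$ and $\bar\psi=(\mathbf E[\psi^2])^{1/2}$. Then

$$\mathbf E[(M-\mathbf EM)\psi^2]=\mathbf E[(M-\mathbf EM)(\psi-\bar\psi)(\psi+\bar\psi)].$$

By (3.2), (3.3) and the Cauchy–Schwarz inequality,

$$\|\tilde\Omega_K-\hat\Omega_\alpha\|^2\pi_K\le4\pi\,\mathbf E\big[\|M-\mathbf EM\|^2(\psi-\bar\psi)^2\big].$$

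Let $\tilde r=1+|\log t|+\log_+y$, a function of $U$. The triangle inequality gives $(\bar\psi-\psi_K(\tilde r))^2\le\mathbf E[(\psi-\psi_K(\tilde r))^2]$. Consequently

$$\|\tilde\Omega_K-\hat\Omega_\alpha\|^2\pi_K\le C\,y^2\pi\,\mathbf E\big[(1+\varrho)^2\{\psi_K(r)-\psi_K(\tilde r)\}^2\big].\tag{3.4}$$

The ratio $\|A\|^2/y$ is a weighted mean of the squared lengths of the rows $A_{0i}$ of $A_0$. Hence

$$|r-\tilde r|\le D:=|\log\lambda_0|+|\log\xi|+\sum_{i=1}^n\big|\log|A_{0i}|^2\big|.$$

The variable $D$ is at most $(n+1)|\log\varrho|$ plus a variable that is independent of $\varrho$ and has all moments. So (1.2) gives $\mathbf E[(1+\varrho)^2(1+D)^2]<\infty$. Define

$$\Theta_K(d)=\int\sup_{s\ge1,\ |s-\tilde r|\le d}\{\psi_K(s)-\psi_K(\tilde r)\}^2\,y^2\pi\,du.\tag{3.5}$$

Lemma A.1 states that $\Theta_K(d)\le C(1+d)^2$ and that $\Theta_K(d)\to0$ as $K\to\infty$. By (3.4) and dominated convergence,

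$$\Delta_K:=\int\|\tilde\Omega_K-\hat\Omega_\alpha\|^2\pi_K\,du\le C\,\mathbf E[(1+\varrho)^2\Theta_K(D)]\longrightarrow0.$$

*Conclusion.* Suppose that $\hat\Omega\in\mathcal C$ has risk nowhere larger than that of $\hat\Omega_\alpha$. Then $\int\|\hat\Omega-\tilde\Omega_K\|^2\pi_K\,du\le\Delta_K$, and so $\int\|\hat\Omega-\hat\Omega_\alpha\|^2\pi_K\,du\le4\Delta_K$. Since $\pi_K\to\pi>0$, Fatou's lemma gives $\hat\Omega=\hat\Omega_\alpha$ almost everywhere. □

For constant $\beta$, the family (1.5) contains no other admissible estimator. The proof uses a correction proportional to $S/\operatorname{tr}S^2$, a form that goes back to Dey [8].

**Theorem 3.2.** *Assume (1.2). Let $a\ge0$, let $\beta$ be a real constant, and let $Q_0\neq0$ be an orthogonal projector. The estimator $aS^++\beta\,SS^+Q_0/t$ is admissible in $\mathcal C$ if and only if*

$$Q_0=I_p,\qquad a/\tau\in\{0,1,\dots,p-n-3\},\qquad na+\beta=\tau(np-4).\tag{3.6}$$

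**Proof.** Sufficiency is Theorem 3.1. Conversely, suppose that the estimator $\hat\Omega$ is admissible in $\mathcal C$. Corollary 2.1(i) gives the second condition. Put

$$\kappa(S)=\tau(np-4)-\langle S,\hat\Omega\rangle=\tau(np-4)-na-\beta\operatorname{tr}(SQ_0)/t,\qquad W=\kappa S/\|S\|^2.$$

The function $\kappa/\|S\|^2$ is homogeneous of degree $-2$. The independence of $T$ and $S/T$ and (1.3) give

$$E\langle\Omega,W\rangle=E\big[T\kappa/\|S\|^2\big]=\tau(np-4)\,E\big[\kappa/\|S\|^2\big].$$

It follows that $R(\hat\Omega+W)=R(\hat\Omega)-E[\kappa^2/\|S\|^2]$. Admissibility forces $\kappa=0$ almost everywhere. Since $na<\tau(np-4)$, we have $\beta\ne0$, so $\operatorname{tr}(SQ_0)/t$ is constant almost everywhere. This requires $Q_0=I_p$, and $\kappa=0$ is then the third condition. □

**Remark 3.1.** Some of the estimators (3.1) are admissible improvements on usual estimators. Put $x=\|S^+\|^2$. The normal Stein–Haff identity (see [14], or [10, Lemma 2.1 and Proposition A.1]) gives

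$$E^0\langle\Omega,S^+\rangle=E^0[(m-2)x-y^2],\qquad E^0\langle\Omega,P/t\rangle=E^0[(m-1)y/t-2n/t^2].$$

By (2.1), the risk of $\tau(\alpha S^++\beta P/t)$ is $\|\Omega\|^2$ plus $\tau^2c_2$ times

$$E^0\big[\alpha(\alpha-2m+6)x+2\alpha(y^2-x)-2\beta(m-1-\alpha)y/t+n\beta(\beta+4)/t^2\big].$$

The arithmetic–geometric mean inequality gives $y\ge n^2/t$, $x\ge n^3/t^2$ and $y^2-x\ge n^3(n-1)/t^2$.

For $s\ge0$, the integrand for $\hat\Omega_{m-3}$ minus that for $\tau(m-3+s)S^+$ is thus at most $n^2t^{-2}\{(n+4)(n-1)^2-ns(s+2n-2)\}$. This is negative for $s\ge n$. Hence $\hat\Omega_{m-3}$ dominates $aS^+$ for all $a\ge\tau(p-3)$.

If $m\ge5$, the corresponding bound for $\hat\Omega_{m-5}$ against $\tau(m-1)S^+$ is $n^2t^{-2}\{(n^2+5n-4)(n-3)-8n(n-1)\}$. Hence $\hat\Omega_{m-5}$ dominates $\tau(p-n-1)S^+$ for $3\le n\le7$.

## 4. Examples of elliptically symmetric distributions

The dominance results of [10] assume $F/f\le b$, and in part also $F/f\ge c>0$, where $F(r)=\frac12\int_r^\infty f$. Our results need neither bound. To compare the constants, note that Fubini's theorem turns (1.3) into

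$$\tau=\frac{\iint r^{np/2-3}F(r+|x|^2)\,dx\,dr}{\iint r^{np/2-3}f(r+|x|^2)\,dx\,dr}.\tag{4.1}$$

Thus $cf\le F\le bf$ implies $c\le\tau\le b$.

**Example 4.1.** In the normal model the positive leading coefficients allowed are $1,2,\dots,p-n-3$. The largest is the constant used in [14], and its admissible completion in $\mathcal C$ is

$$(p-n-3)S^++\frac{(n+4)(n-1)}{\operatorname{tr}S}\,SS^+.$$

**Example 4.2.** For a variance mixture of normals with mixing variable $V$, we have $T=V\chi^2_{np}$ with independent factors. Under (1.2), $\tau=E[V^{-1}]/E[V^{-2}]$. For the multivariate $t$-distribution with $\nu>0$ degrees of freedom, the moment condition always holds and $\tau=\nu/(\nu+2)$. The allowed coefficients are $j\nu/(\nu+2)$ for $1\le j\le p-n-3$. Here $F/f$ is unbounded, so the dominance theorems of [10] do not apply.

**Example 4.3.** Let $f(r)\propto(r+A)e^{-r/2}$ with $A>2$, as in [10, Example 4.4]. Then $b=1+2/A$, whereas (4.1) gives

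$$\tau=1+\frac{2}{np+p+A-4}.$$

The coefficient $a=b(p-n-3)$ suggested in [10] exceeds $\tau(p-n-3)$. By Corollary 2.1, no correction of order $1/t$ can make it admissible.

## 5. Concluding remarks

For $3\le n\le p-4$, and under the moment condition in (1.2), we have found exactly which multiples of $S^+$ can be completed by a term of order $1/\operatorname{tr}S$ to an estimator admissible in $\mathcal C$. They form a finite arithmetic progression whose step is determined by two negative moments of the generator.

The inadmissibility results apply to arbitrary estimators, whereas admissibility is proved within $\mathcal C$. Theorem 3.1 shows that any improvement on $\hat\Omega_\alpha$ must leave this class, for instance by using $X$ or the null space of $S$. It does not exclude such improvements.

The constant $\delta$ has not been evaluated, and the gain in Theorem 2.1 may be numerically small. Its size as a function of the distance from $a/\tau$ to the integers remains to be determined.

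## Appendix

### A.1. Construction of the vector field

In this subsection only, $t=\operatorname{tr}B$, $y=\operatorname{tr}B^{-1}$ and $x=\operatorname{tr}B^{-2}$. Let $\mathcal D=\{B\in\mathcal P:t<1\}$. On $\mathcal D$ we have $y\ge4$ and $x\le y^2$. For the trace inner product,

$$\nabla t=I_2,\quad\nabla y=-B^{-2},\quad\nabla\log|B|=B^{-1},\quad\operatorname{div}B=3,\quad\operatorname{div}B^{-1}=-\tfrac12(x+y^2).\tag{A.1}$$

In particular, $\chi_V=|B|^{-\gamma}\operatorname{div}(|B|^\gamma V)$.

**Proof of Lemma 2.2.** Suppose first that $\alpha>m-3$, so that $\gamma<1$. The field $V=-\zeta B^{-1}$ satisfies (i) and (ii). By (A.1),

$$\chi_V=\zeta\big\{(\tfrac12-\gamma)x+\tfrac12y^2\big\}+2(1-t)_+\,y\ge\min(\tfrac12,1-\gamma)\,\zeta y^2,$$

which gives (iii).

Now let $\alpha<m-3$ be noninteger, so that $\gamma>1$. We first construct a bounded, smooth, orthogonally invariant function $\phi$ on $\mathcal P$, vanishing for $t\ge1/2$, such that

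$$E[\phi(Y^\top Y)]\ge0\ \text{ for every }\Lambda\succ0,\qquad\int_{\mathcal P}\phi(B)|B|^\gamma\,dB<0.\tag{A.2}$$

Put $\nu=m+2-\alpha$, $j=\lfloor\nu\rfloor$, $\epsilon=(\nu-j)(j+1-\nu)/2>0$ and $q=q_j+\epsilon$. By Lemma 2.1, $q(Y^\top Y)$ has mean at least $\epsilon$ when $\Lambda\preceq I$, whereas $q$ has mean $-\epsilon$ under $W_2(\nu,I_2)$.

We have $|q|\le C(1+t)^2$, and for $\Lambda\preceq I$ the trace $t$ is stochastically smaller than $\chi^2_{2m+4}$. Let $\kappa_s(t)$ be a smooth cutoff with values in $[0,1]$, equal to 1 for $t\le s$ and to 0 for $t\ge2s$. For large $s$, the mean of $q\kappa_s$ is then positive for all $\Lambda\preceq I$ and negative under $W_2(\nu,I_2)$.

Let $\phi_*=q\kappa_se^{-t/2}$. Multiplying the density of $Y$ by $e^{-t/2}$ replaces $\Lambda$ by $\Lambda(I+\Lambda)^{-1}\preceq I$, up to a positive constant. So $\phi_*$ has the first property in (A.2). It has the second because $\gamma=(\nu-3)/2$, which makes $|B|^\gamma e^{-t/2}$ proportional to the $W_2(\nu,I_2)$ density. Both properties are preserved by dilation, so we may take $\phi(B)=\phi_*(4sB)$.

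Next we control the boundary of $\mathcal D$ with the field $V_0=\zeta y\,(I_2-4B)$. By (A.1), on $\mathcal D$,

$$\chi_{V_0}=\zeta y\Big\{\gamma y-\frac xy+\frac4{1-t}-8\gamma-16\Big\}.$$

Let $\delta_0=(\gamma-1)/2$ and, for $K>0$, put

$$v=K\phi+\delta_0\zeta y^2-\chi_{V_0}.$$

We have $|v|\le Cy^2$, and $y^2|B|^\gamma=t^2|B|^{\gamma-2}$ is integrable on $\mathcal D$ because $\gamma>1$. By (A.2) we can fix $K$ so large that $\int_{\mathcal D}v|B|^\gamma\,dB<0$. Since $|\phi|\le C\zeta y$,

$$\frac{v}{\zeta y}\le C-\delta_0y-\frac4{1-t}.$$

The right side tends to $-\infty$ at the boundary of $\mathcal D$. Hence $\{v\ge0\}$ is a compact subset of $\mathcal D$.

Multiply $v$ by a smooth cutoff with values in $[0,1]$ and compact support in $\mathcal D$. Choose the cutoff equal to 1 on $\{v\ge0\}$, and on a set large enough that the weighted integral stays negative. Then add a nonnegative smooth bump to bring that integral to zero. This gives

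$$v_1\in C_c^\infty(\mathcal D),\qquad v_1\ge v,\qquad\int_{\mathcal D}v_1|B|^\gamma\,dB=0.$$

On an open convex set, a smooth compactly supported function with integral zero is the divergence of a smooth compactly supported field. This is the Poincaré lemma with compact supports (Bott and Tu [4, §4]). So there is a smooth field $V_1$, compactly supported in $\mathcal D$, with $\operatorname{div}(|B|^\gamma V_1)=v_1|B|^\gamma$. Then

$$\chi_{V_0+V_1}=\chi_{V_0}+v_1\ge K\phi+\delta_0\zeta y^2.\tag{A.3}$$

The right side is orthogonally invariant, so (A.3) persists when $V_1(B)$ is replaced by the average of $\Gamma^\top V_1(\Gamma B\Gamma^\top)\Gamma$ over the orthogonal group. The resulting field $V_0+V_1$ satisfies (i), has norm at most $C\zeta y$, and has derivatives bounded by $Cy^2$. A small positive multiple of it satisfies (ii). It also satisfies (iii), by (A.2) and (A.3). □

### A.2. The logarithmic cutoff

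**Lemma A.1.** *The function in (3.5) satisfies $\Theta_K(d)\le C(1+d)^2$ for all $K\ge1$ and $d\ge0$. For fixed $d$, it tends to zero as $K\to\infty$.*

**Proof.** Let $\sigma(du)=y^2\pi\,du$ and $\gamma=(m-1-\alpha)/2\ge1$. By (1.6), the image of $\sigma$ on the eigenvalues is proportional to

$$y^2\,t^{-\beta_\alpha/2}\,|L|^\gamma\prod_{i<j}(l_i-l_j)\,dL.$$

This measure is invariant under dilations, since $-2-\beta_\alpha/2+n\gamma+n(n+1)/2=0$. It is therefore the product of $dt/t$ and a measure $\sigma_1$ on the simplex $t=1$. The density of $\sigma_1$ is at most $Cl_n^{\gamma-2}$.

If $\gamma>1$, the measure $\sigma_1$ is finite. If $\gamma=1$, then $\alpha=m-3\ge1$, and $\tilde r\le s$ implies $l_n/t\ge1/(ty)\ge e^{-s}$. The corresponding part of the simplex has $\sigma_1$-measure at most $Cs$. In both cases $\tilde r\le s$ also implies $|\log t|\le s$, so

$$\sigma\{\tilde r\le s\}\le Cs^2,\qquad s\ge1.\tag{A.4}$$

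On $\{\tilde r\le2(1+d)\}$, the difference in (3.5) is at most $\min\{1,K^{-1}\log(3+3d)\}$ in absolute value. On the complement it is at most $2d/(K\tilde r)$, and it vanishes when $\tilde r>2e^K$. Summing (A.4) over dyadic shells gives $\int_{\{\tilde r\le2e^K\}}\tilde r^{-2}d\sigma\le CK$. Hence

$$\Theta_K(d)\le C(1+d)^2\Big[\min\{1,K^{-1}\log(3+3d)\}^2+K^{-1}\Big],$$

and both assertions follow. □

## References

[1] C.R. Blyth, On minimax statistical decision procedures and their admissibility, Ann. Math. Statist. 22 (1951) 22–42.

[2] T. Bodnar, A. Derumigny, N. Parolya, Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices, 2026. arXiv:2612.04254.

[3] T. Bodnar, N. Parolya, Reviving pseudo-inverses: Asymptotic properties of large dimensional Moore–Penrose and ridge-type inverses with applications, 2024. arXiv:2403.15792.

[4] R. Bott, L.W. Tu, Differential Forms in Algebraic Topology, Springer, New York, 1982.

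[5] L.D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42 (1971) 855–903.

[6] L.D. Brown, J.T. Hwang, A unified admissibility proof, in: Statistical Decision Theory and Related Topics III, Vol. 1, Academic Press, New York, 1982, pp. 205–230.

[7] D. Chételat, M.T. Wells, Improved second order estimation in the singular multivariate normal model, J. Multivariate Anal. 147 (2016) 1–19.

[8] D.K. Dey, Improved estimation of a multinormal precision matrix, Statist. Probab. Lett. 6 (1987) 125–128.

[9] B. Efron, C. Morris, Multivariate empirical Bayes and estimation of covariance matrices, Ann. Statist. 4 (1976) 22–32.

[10] D. Fourdrinier, F. Mezoued, M.T. Wells, Estimation of the inverse scatter matrix of an elliptically symmetric distribution, J. Multivariate Anal. 143 (2016) 32–55.

[11] S.G. Gindikin, Invariant generalized functions in homogeneous domains, Funct. Anal. Appl. 9 (1975) 50–52.

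[12] L.R. Haff, Minimax estimators for a multinormal precision matrix, J. Multivariate Anal. 7 (1977) 374–385.

[13] W. James, C. Stein, Estimation with quadratic loss, in: Proc. Fourth Berkeley Symp. Math. Statist. Probab., Vol. 1, 1961, pp. 361–379.

[14] T. Kubokawa, M.S. Srivastava, Estimation of the precision matrix of a singular Wishart distribution and its application in high-dimensional data, J. Multivariate Anal. 99 (2008) 1906–1928.

[15] A.D. Scott, A.D. Sokal, Complete monotonicity for inverse powers of some combinatorially defined polynomials, Acta Math. 213 (2014) 323–392.

[16] D.N. Shanbhag, The Davidson–Kendall problem and related results on the structure of the Wishart distribution, Austral. J. Statist. 30A (1988) 272–280.

[17] H. Tsukuma, Y. Konno, On improved estimation of normal precision matrix and discriminant coefficients, J. Multivariate Anal. 97 (2006) 1477–1500.

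[18] H. Uhlig, On singular Wishart and singular multivariate beta distributions, Ann. Statist. 22 (1994) 395–405.

[19] M. Yamada, Geometrical study of the pair distribution function in the many-body problem, Progr. Theoret. Phys. 25 (1961) 579–594.
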